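# Differentially Private Distributed Learning with a Random Oracle: A Threshold Tight up to Logarithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Data providers who train a model over public channels usually either add noise separately, which multiplies the excess risk by their number $N$, or use public-key cryptography. We determine what hash functions alone can achieve. The providers follow the protocol, share no initial secret, and make $T$ queries each to a random oracle. Differential privacy must hold against an eavesdropper with $B\ge NT$ classical queries. Our main theorem is a many-party form of the Barak–Mahmoody attack. For any protocol with independent inputs, $O(NT^2\log N)$ queries separate 99% of the providers from all others simultaneously, in expectation. Attacking them one at a time costs order $N^2T^2$. For strongly convex empirical risk minimization in dimension $p$, this yields a threshold. The risk of a trusted curator is attainable when $B\le cNT^2/\log(N/\delta)$, and every protocol pays a factor $\Omega(N)$ more when $B\ge CNT^2\log(2N)$. The lower bound assumes $\epsilon\le1$, $\delta\le\epsilon^2/(8p)$, $p\ge C\ln(1/\delta)$, and at least $\sqrt{p\ln(1/\delta)}/\epsilon$ records per provider. It allows any number of rounds and any message length. Both bounds extend to unequal sample sizes and query budgets.

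**Keywords:** Differential privacy · Distributed machine learning · Random oracle · Merkle puzzles · Secure aggregation

## 1 Introduction

Training data are often held by institutions, such as hospitals, that want a common model but cannot pool their records. Their messages during training can expose those records, and differential privacy is the standard protection. If each of $N$ providers protects its own messages, the model absorbs $N$ copies of the noise. Against an unbounded observer this loss is unavoidable [3,8,18]. Secure aggregation [5] reduces the noise to one copy, but relies on public-key cryptography or on keys distributed in advance.

Ding et al. [9] study distributed learning against an adversary who hears all traffic in a star network. They set aside the encrypted ADMM of Guo and Gong [12] because of its cost, and let each provider perturb a cheap stochastic solver. Their choice raises a basic question: how much accuracy can a limited amount of cheap computation buy against an eavesdropper? We study it for hash functions, modeled as a random oracle.

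The corresponding question for keys is well understood. Merkle's puzzles [19] let two parties with $T$ queries each resist about $T^2$ queries. Improving on Impagliazzo and Rudich [16], Barak and Mahmoody [1] showed that $O(T_1T_2)$ queries break any key agreement between parties with budgets $T_1$ and $T_2$. The closest work to ours is that of Dinur and Hasson [10]. They show that $N$ parties can obtain keys that resist $NT^2$ queries, up to logarithms, and that $O(NT^2)$ queries suffice to recover a key.

For differential privacy, Haitner, Omri and Zarosim [15] showed that a random oracle does not allow accurate two-party inner products against all polynomial-query adversaries. Later work derived key agreement [13] and oblivious transfer [14] from such protocols. These results concern two parties and do not track the adversary's exact budget.

An attack on one key does not settle our question. Separating one provider from the others only shows that the output contains that provider's noise, and even a curator adds that much. Separate approximate independence statements also cannot be added up. For example, take the law on $\{\pm1\}^N$ proportional to $\exp(-\gamma|\sum_i z_i|)$. Each coordinate is within $O(\gamma)$ of uniform given the others, yet the sum has variance $O(\gamma^{-2})$ for every $N$. A lower bound of $N$ noise copies calls for one eavesdropper who separates most providers at once. Running the known attack for each provider costs order $N^2T^2$, which leaves room for a gradual trade-off between $NT^2$ and $N^2T^2$.

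We show that there is no such trade-off, apart from logarithmic factors. Our contributions are as follows.

- We prove a simultaneous isolation theorem. Suppose the parties have independent inputs and make $Q$ queries in total, and $k$ of them make at most $T$ each. Then $O(QT\log(2k)/\gamma)$ expected queries isolate all but an expected $\gamma$ fraction of those $k$ parties (Theorem 2).
- We deduce that most keys of a network, or most inputs of an exact secure aggregation protocol, can be recovered for nearly the price of one (Theorem 3). We also obtain a direct-sum theorem for the error of private summation (Theorem 4).
- Under the parameter conditions in the abstract, we determine the optimal excess risk for every profile of query budgets, up to constants in the risk and logarithms in $B$ (Theorems 1 and 5). The protocol for the upper bound adapts known ideas. The lower bound is the new part.

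Section 2 defines the model, and Sect. 3 gives the protocol. Section 4 presents the attack and the lower bounds. Section 5 compares the bounds, and Sect. 6 concludes. Proofs are in the Appendix.

## 2 Problem Statement and Preliminaries

### 2.1 Problem Statement

There are providers $1,\dots,N$ and a server, numbered $0$. Provider $i$ holds records $D_i=(a_{i1},\dots,a_{iM_i})$, and $n=\sum_iM_i$. The goal is to publish an approximate minimizer $\hat x\in\mathbb R^p$ of

$$F(x)=\frac1n\sum_{i=1}^N\sum_{m=1}^{M_i}l(x,a_{im})+\frac\mu2\|x\|^2,$$

where each $l(\cdot,a)$ is convex and $G$-Lipschitz. The excess risk is $\mathbb E F(\hat x)-\min F$. Throughout, $0<\epsilon\le1$ and $0<\delta\le1/2$. We measure risk in units of

$$\alpha=\frac{G^2p\ln(1/\delta)}{\mu n^2\epsilon^2},$$

the usual rate for a trusted curator [2,20]. The letters $c,C$ denote positive absolute constants.

### 2.2 Preliminaries

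**Protocols with a random oracle.** All parties can query a uniformly random function $H:\mathcal X\to\mathcal Y$. The finite sets $\mathcal X,\mathcal Y$ are chosen by the protocol designer, and $H$ is independent of the data. The parties have independent discrete private coins and follow the protocol. Party $i$ makes at most $T_i$ queries, and $Q=\sum_{i=0}^NT_i\ge1$. All other computation is free.

A protocol is a fixed finite sequence of steps $1,\dots,R$, each owned by one party. In a *message step*, the owner broadcasts a message. In a *query step*, it privately makes one query or none. Padding puts every protocol with a bounded number of rounds in this form. The output is part of the transcript.

We use two standard results.

**Fact 1 ([6]).** Suppose $K$ adaptively chosen statistics, each of $\ell_2$-sensitivity $\Delta$, are released with noise $\mathcal N(0,\sigma^2I)$. Put $\kappa=K\Delta^2/(2\sigma^2)$. The release is $(\kappa+2\sqrt{\kappa\ln(1/\delta')},\delta')$-differentially private for every $\delta'\in(0,1)$.

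**Fact 2 ([17]).** Let $F$ be $\mu$-strongly convex on a closed convex set with projection $\Pi$. Let $x_t=\Pi(x_{t-1}-\frac{2}{\mu(t+1)}g_t)$, where $g_t$ is a conditionally unbiased subgradient at $x_{t-1}$ and $\mathbb E\|g_t\|^2\le V$. Then $\frac{2}{K(K+1)}\sum_{t=1}^Kt\,x_{t-1}$ has excess risk at most $2V/(\mu(K+1))$.

### 2.3 Privacy Concerns

As in [9], the adversary hears every message and corrupts no party. Treating messages as broadcasts therefore only helps the protocol. We limit the adversary's oracle queries and nothing else.

**Definition 1.** A protocol is *$(\epsilon,\delta,B)$-private* if, for all datasets $D,D'$ differing in one record and every algorithm $\mathcal A$ that reads the transcript and makes at most $B$ queries,

$$\Pr[\mathcal A=1\mid D]\le e^\epsilon\Pr[\mathcal A=1\mid D']+\delta.$$

The probability is over $H$ and all coins.

We assume that $B\ge Q$ is an integer. If the server has no queries and no coins, its view is the transcript, so the definition also covers a curious server with $B$ queries. Our bounds are expressed through the count

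$$\nu(s)=\#\{1\le i\le N:\ T_iQ\le s\}.$$

## 3 Distributed Learning with Merkle Puzzles

Parties with large budgets draw puzzles from a common universe, as in [10]. Common puzzles supply cancelling masks, as in [5]. All other providers add their own noise.

Put $\lambda=\ln(8(N+1)/\delta)$, $K=n^2$ and $\sigma^2=32G^2K\ln(2/\delta)/\epsilon^2$. Let $A$ be the set of parties with $T_iQ>128\lambda B$. If $\sum_{i\in A}T_i<Q/2$, reset $A=\emptyset$. The oracle has domain $\{1,\dots,2B\}$, and each of its values consists of a long *tag* and a *pad* of $K$ vectors.

> **Algorithm 1. Noisy gradient descent with puzzle masks**
>
> *Setup.* Each $i\in A$ draws every point independently with probability $w_i=T_i/(4B)$. If it drew at most $T_i$ points, it queries them and publishes their tags in sorted order. A tag published by exactly two parties is an *edge* between them.
>
> *Training.* Set $x_0=0$. For $t=1,\dots,K$:
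> 1. Provider $i$ computes the sum $y_i$ of its records' subgradients at $x_{t-1}$. The server sets $y_0=0$.
> 2. Each provider outside $A$, and the first member of $A$, adds fresh noise $\mathcal N(0,\sigma^2I)$.
> 3. For each edge between $i<j$, party $i$ adds the $t$-th vector of the pad and party $j$ subtracts it. All $y_i$ are published.
> 4. The server takes the step of Fact 2 on the ball of radius $G/\mu$, with $g_t=\frac1n\sum_iy_i+\mu x_{t-1}$.
>
> *Output* the weighted average of Fact 2.

Messages are encoded on a fine grid modulo a large integer, as specified in Appendix A.1.

**Theorem 1 (Privacy and Utility).** *Algorithm 1 respects the query budgets, is $(\epsilon,\delta,B)$-private, and has excess risk at most $C\,(1+\nu(128\lambda B))\,\alpha$.*

*Proof.* See Appendix A.1.

Algorithm 1 uses an oracle with long outputs. With short outputs, reading tags and pads would cost additional queries. The lower bounds below hold for every output length.

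## 4 Lower Bound Analysis

In this section the protocol is arbitrary. The parties' inputs are independent and have known discrete distributions. Fix a set $W$ of $k\ge1$ parties and a number $T>0$ with $T_i\le T$ for all $i\in W$.

Let $X_{i,t}$ be the set of points queried by party $i$ through step $t$, and let $X_t=\bigcup_iX_{i,t}$. The eavesdropper replays the transcript step by step. Her *state* consists of the current step, the messages read so far, and her own queries and answers. We write $L$ for the set of points she has queried.

> **Algorithm 2. The running-maximum eavesdropper, with parameter $\eta$**
>
> Start with $L=\emptyset$ and $h_i^*\equiv0$ for $i\in W$. For $t=1,\dots,R$, read the message of step $t$, if any, and repeat:
> 1. Given the current state $e$, compute $g(q)=\Pr[q\in X_t\mid e]$ and $h_i(q)=\Pr[q\in X_{i,t}\mid e]$. Set $h_i^*(q)\leftarrow\max\{h_i^*(q),h_i(q)\}$.
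> 2. Query the first $q\notin L$ that satisfies
> $$\text{(a)}\quad g(q)\ge\frac\eta T\qquad\text{or}\qquad\text{(b)}\quad\sum_{i\in W}\Big(h_i^*(q)-\frac\eta Q\Big)_+\ge\frac{\eta k}Q.$$
> If there is none, go to the next $t$.

Learning likely queries, as in rule (a), is the method of [1,16]. The two-party attack also learns every point with $h_i(q)\ge\eta/Q$, and doing so for all $i$ is what costs the extra factor $k$. Rule (b) instead pools the probabilities of all parties. It uses running maxima because a point can be likely for different parties at different times.

Let $e_t,L_t,g_t,h_{i,t},h^*_{i,t}$ denote the values at the end of iteration $t$. The *view* $v_i$ of party $i$ at time $t$ consists of its input, its coins, and its queries and answers so far. Write $\omega=(v_0,\dots,v_N)$. A *replica* $\omega'$ is a conditionally independent copy of $\omega$ given $e_t$. The eavesdropper can sample one without further queries. Let $P_i=X_{i,t}\setminus L_t$ and $P_{-i}=\bigcup_{j\ne i}P_j$, with primes denoting the same objects in $\omega'$.

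**Definition 2.** Party $i$ is *isolated* if $(P_i\cup P_i')\cap(P_{-i}\cup P_{-i}')=\emptyset$. We write $I$ for the set of isolated parties.

**Theorem 2 (Simultaneous Isolation).** *Let $0<\gamma<1$ and $\eta=\gamma/162$. Algorithm 2 makes at most $162\,QT(1+\ln(k+1))/\gamma$ queries in expectation. At time $R$,*

$$\mathbb E\,|W\setminus I|\le\gamma k.$$

*Moreover, exchanging $v_i$ and $v_i'$ for any collection of isolated parties preserves both $I$ and the conditional probability of $(\omega,\omega')$ given $e_R$.*

*Proof.* See Appendix A.3.

Thus, for each isolated party, which of its two views is the real one is an independent fair coin. This holds exactly, even when the posterior is far from a product distribution. Exchanging parts of two independent samples is an idea from disagreement percolation [4].

**Theorem 3 (Recovery and Variance).** *In the setting of Theorem 2, let $Y_i$ be a function of $v_i$ and the transcript, and let $Y_i'$ be its value in the replica.*

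1. *Suppose that each $Y_i$, $i\in W$, can be computed from the transcript and the other parties' views, with error probability at most $\xi$. Then $\mathbb E\,\#\{i\in W:Y_i'\ne Y_i\}\le(\gamma+2\xi)k$.*
2. *If the $Y_i$ are bounded vectors, then every function $\hat S$ of the transcript satisfies*
$$\mathbb E\Big\|\hat S-\sum_iY_i\Big\|^2\ge\frac12\sum_i\mathbb E\big[\mathbf 1\{i\in I\}\,\|Y_i-Y_i'\|^2\big].$$

*Proof.* See Appendix A.4.

Part 1 applies when $Y_i$ is a key shared with a publicly named partner. It also applies when $Y_i$ is the input to a protocol that publishes the exact sum. Part 2 turns a lower bound for one curator into a lower bound for $k$ providers.

**Theorem 4 (Direct Sum).** *Let the datasets be independent, and let $Y_i=Y_i(D_i)$ be bounded vectors. Suppose that, for each $i\in W$, every $(\epsilon,\delta)$-differentially private mechanism $\mathcal M$ satisfies $\Pr[\|\mathcal M(D_i)-Y_i\|\ge\rho]\ge\beta>0$. If*

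$$B\ge2592\,QT(1+\ln(k+1))/\beta^2,$$

*then the output $\hat S$ of every $(\epsilon,\delta,B)$-private protocol satisfies $\mathbb E\|\hat S-\sum_iY_i\|^2\ge\beta k\rho^2/4$.*

*Proof.* See Appendix A.5.

**Theorem 5 (Utility Lower Bound).** *Assume*

$$\delta\le\frac{\epsilon^2}{8p},\qquad p\ge2304\ln\frac1\delta,\qquad\min_iM_i\ge\frac{\sqrt{p\ln(1/\delta)}}{\epsilon}.\tag{1}$$

*Take the loss $l(x,a)=-G\langle a,x\rangle$ with $\|a\|\le1$. Every $(\epsilon,\delta,B)$-private protocol has, on some dataset, excess risk at least*

$$c\,\Big(1+\nu\Big(\frac{cB}{\ln(2N)}\Big)\Big)\,\alpha.$$

*Proof.* See Appendix A.6.

## 5 Performance Analysis

Let $\mathcal R^*$ be the best excess risk of an $(\epsilon,\delta,B)$-private protocol, in the worst case over losses and datasets. Under (1), Theorems 1 and 5 give

$$c\Big(1+\nu\Big(\frac{cB}{\ln(2N)}\Big)\Big)\ \le\ \frac{\mathcal R^*}{\alpha}\ \le\ C\big(1+\nu(128\lambda B)\big).$$

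Up to these logarithms, the model carries one copy of the noise, plus one for each provider with $T_iQ\le B$.

**Equal budgets.** For $T_0=0$ and $T_1=\dots=T_N=T$, the bounds become:

| Eavesdropper's budget | Optimal excess risk under (1) |
|---|---|
| $NT\le B<NT^2/(128\lambda)$ | $\Theta(\alpha)$ |
| $B\ge CNT^2\ln(2N)$ | $\Theta(N\alpha)$ |

The entire factor $N$ is lost within a window of multiplicative width $O(\lambda\ln(2N))$. If a trusted server contributes $T_0$ queries, the threshold moves to $T(T_0+NT)$.

**Unequal sample sizes.** If each provider can afford $\tau$ queries per record and $T_0=0$, then $\nu(s)$ counts the providers with $M_i\le s/(\tau^2n)$. The risk is therefore governed by the number of small providers.

**Counting.** Theorem 4 also applies outside (1). A private guess of a uniform bit is wrong with probability at least $(1-\delta)/(1+e^\epsilon)\ge1/8$, so we may take $\rho=1/2$ and $\beta=1/8$. With equal budgets and $B\ge CNT^2\ln(2N)$, every private protocol for summing one bit per provider has mean squared error at least $N/128$ on uniform inputs. This extends the $\Omega(\sqrt N)$ error bound of [3,8] to eavesdroppers with nearly the smallest possible budget.

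## 6 Conclusions

A single eavesdropper can isolate most parties of a random-oracle protocol for a logarithmic factor more than the known cost of attacking one. Under (1) and equal budgets, hashing therefore gives a curator's accuracy below about $NT^2$ adversarial queries, and at most a constant-factor gain over local noise above that level.

We have not closed the logarithmic window. We have also not determined the optimal risk outside (1), in particular for providers with fewer than $\sqrt{p\ln(1/\delta)}/\epsilon$ records.

## A Appendix

### A.1 Proof of Theorem 1

**Encoding.** Round each record's subgradient coordinatewise toward zero to a grid, and round the noise to the nearest grid point. Do arithmetic modulo a large integer, with pads uniform in the resulting finite group. Each noisy sum is then a function of an exact Gaussian mechanism of sensitivity $2G$.

The iterates stay in a bounded set. Hence rounding bias, wrap-around and equal tags add arbitrarily little to the risk, provided the grid is fine enough and the modulus and tags are large enough.

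**Utility.** Let $\nu_0$ be the number of parties that add noise, and write $\nu=\nu(128\lambda B)$. If $A$ was not reset, then $\nu_0\le1+\nu$.

If it was reset, the parties originally outside $A$ hold more than half of $Q$. Each has a smaller budget than every original member of $A$, so they outnumber those members. There are at most $\nu+1$ of them, and therefore $\nu_0=N\le2\nu$.

The minimizer of $F$ lies in the ball of radius $G/\mu$. Fact 2 with $V=4G^2+\nu_0p\sigma^2/n^2$ bounds the risk by

$$\frac{8G^2}{\mu n^2}+\frac{64\nu_0G^2p\ln(2/\delta)}{\mu n^2\epsilon^2}\le C(1+\nu)\alpha.$$

**Privacy.** Attach to each of the $2B$ points a *card* that lists its tag, its pad, and the parties that drew it. The cards are independent and identically distributed, and the transcript is unchanged when they are permuted among the points.

We may assume that the adversary queries exactly $B$ distinct points and receives their whole cards. Given the transcript and the multiset of cards, each new query returns a uniformly random unseen card. Her view can therefore be simulated from the transcript and the first $B$ cards. We also give her the tags and the lists of parties on all other cards.

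Form a graph on $A$ with one edge for each of the last $B$ cards that was drawn by exactly two parties. Since $\sum_iw_i\le1/4$, a card is drawn by exactly $\{i,j\}$ with probability at least $\frac34w_iw_j$. Consider a cut of $A$, and let $S$ be the side of smaller total weight. Then

$$w(A\setminus S)\ge\frac{Q}{16B},\qquad w(S)\ge\frac{32\lambda|S|}{Q}.$$

No edge crosses this cut with probability at most $\exp(-\frac34B\,w(S)w(A\setminus S))\le e^{-\lambda|S|}$. A union bound shows that the graph is disconnected with probability at most $\sum_{s\ge1}(\delta/8)^s\le\delta/4$.

Each $i\in A$ has $T_i>128\lambda$, because $B\ge Q$. It draws more than $T_i$ points with probability at most $e^{-T_i/6}\le e^{-\lambda}$, and these events have total probability at most $\delta/8$. Choose the tags long enough that two coincide with probability at most $\delta/8$. The three kinds of failure are independent of the data and have total probability at most $\delta/2$.

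Condition on card information for which no failure occurs. On a connected graph, the map from edge values to signed vertex sums is a homomorphism onto the tuples with sum zero. Thus, in each round, the messages of $A$ are uniform subject to their sum. The adversary's view can be simulated from these sums and the messages of the providers outside $A$.

One record affects just one of these noisy quantities per round. Fact 1 with $\kappa=\epsilon^2/(16\ln(2/\delta))$ gives $(\epsilon,\delta/2)$-privacy. Adding the failure probability completes the proof. ∎

### A.2 Basic Lemmas

When iteration $t$ of Algorithm 2 ends, every $q\notin L_t$ satisfies

$$g_t(q)\le\frac\eta T,\qquad\sum_{i\in W}h_{i,t}(q)\le\sum_{i\in W}h^*_{i,t}(q)\le\frac{2\eta k}Q.\tag{2}$$

This also holds at $t=0$, when no queries have been made.

**Lemma 1.** *At every time $t$, exchanging the two views of an isolated party preserves $I$ and the conditional probability of $(\omega,\omega')$ given $e_t$.*

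*Proof.* Fix a value $e$ of $e_t$ with positive probability. The eavesdropper is deterministic. So $e_t=e$ holds exactly when the messages through step $t$ are those in $e$ and $H$ has the recorded values on $L_t$.

Let $\phi_j(v_j)$ be the probability of the input and coins in $v_j$, multiplied by an indicator. The indicator says that $v_j$ is a legal view given the messages in $e$, produces party $j$'s messages, and agrees with $e$ on $L_t$. Let $\chi(v)$ indicate that the parties' answers agree wherever the sets $P_j$ overlap. Independence of inputs, coins and oracle values gives

$$\Pr[\omega=v,\ e_t=e]=|\mathcal Y|^{-|L_t|-|\bigcup_jP_j|}\ \chi(v)\prod_j\phi_j(v_j).$$

Multiply this expression by the one for $v'$, and suppose that $i$ is isolated. Both before and after the exchange, the two factors $\chi$ depend only on the views of the other parties. In both cases the two union sizes add up to $|P_i|+|P_i'|+|P_{-i}|+|P_{-i}'|$. The product is therefore unchanged. Each set $P_j\cup P_j'$ is unchanged too, and hence so is $I$. ∎

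**Lemma 2.** *Algorithm 2 makes at most $QT(1+\ln(k+1))/\eta$ queries in expectation.*

*Proof.* Each query made under rule (a) lies in $X_R$ with conditional probability at least $\eta/T$. These queries are distinct and $|X_R|\le Q$. Their expected number is therefore at most $QT/\eta$.

For rule (b), let $\pi_i(q)=\Pr[q\in X_{i,R}]$, so that $\sum_q\pi_i(q)\le T$. Along the eavesdropper's successive states, $\Pr[q\in X_{i,R}\mid e]$ is a nonnegative martingale that dominates $h_i(q)$. The maximal inequality gives $\Pr[h^*_{i,R}(q)\ge u]\le\pi_i(q)/u$.

Put $u_0=\eta/Q$ and $Z_i(q)=\min\{(h^*_{i,R}(q)-u_0)_+,\,ku_0\}$. Then

$$\mathbb EZ_i(q)\le\int_{u_0}^{(k+1)u_0}\frac{\pi_i(q)}u\,du=\pi_i(q)\ln(k+1).$$

If $q$ ever satisfies (b), then $\sum_{i\in W}Z_i(q)\ge ku_0$. By Markov's inequality, the expected number of such points is at most $kT\ln(k+1)/(ku_0)=QT\ln(k+1)/\eta$. ∎

**Lemma 3.** *Let $m_{i,t}=\sum_{q\in X_t\setminus L_t}h_{i,t}(q)$. In every execution, at most $8\eta k$ parties $i\in W$ have $\max_tm_{i,t}>1/4$.*

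*Proof.* For $q\in X_R$, let $t(q)$ be the last time at which $q\notin L_t$. Then $\max_tm_{i,t}\le\sum_{q\in X_R}h^*_{i,t(q)}(q)$. Sum over $i\in W$ and apply (2) to each $q$ at time $t(q)$. This gives $\sum_{i\in W}\max_tm_{i,t}\le|X_R|\cdot2\eta k/Q\le2\eta k$. ∎

The last lemma is a constant-probability form of the fingerprinting bound [7,11], with records repeated as in [20]. We include a proof of the version we need.

**Lemma 4.** *Assume (1), and put $\Lambda=\ln(1/\delta)$. There is a finitely supported distribution on datasets $D$ of $M_i$ records in the unit ball with the following property. If $Y$ is the sum of the records, every $(\epsilon,\delta)$-differentially private $\mathcal M$ satisfies*

$$\Pr\Big[\|\mathcal M(D)-Y\|\ge\frac{\sqrt{p\Lambda}}{96\epsilon}\Big]\ge\frac1{12}.$$

*Proof.* Set $d=\lfloor\Lambda/(2\epsilon)\rfloor$, $m=\lfloor M_i/d\rfloor$ and $r=p/(12\sqrt\Lambda)$. By (1),

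$$\Lambda\ge2,\qquad d\ge\frac{\Lambda}{4\epsilon},\qquad m\ge\sqrt{p/\Lambda},\qquad r\ge4\sqrt p.$$

Draw $\theta$ uniformly from $[-1,1]^p$. Given $\theta$, draw $z_1,\dots,z_m\in\{\pm1\}^p$ with independent entries and mean $\theta$. The dataset contains $d$ copies of each $z_j/\sqrt p$ and is padded with zeros. Put

$$Z=\sum_jz_j,\qquad\hat Z=\frac{\sqrt p}{d}\mathcal M(D),\qquad w=Z-\hat Z,\qquad u_j=z_j-\theta.$$

Let $\Pi$ be the projection onto the ball of radius $r$.

Given the $z_j$, the vector $\theta$ is independent of $\hat Z$ and has mean $Z/(m+2)$. Hence

$$\sum_j\mathbb E\langle\Pi(w),u_j\rangle=\mathbb E\Big\langle\Pi(w),\frac{2Z}{m+2}\Big\rangle\le2r\sqrt p.\tag{3}$$

Let $V_j=-\langle\Pi(w-u_j),u_j\rangle$, so that $V_j\le2r\sqrt p$. Suppose $\mathcal M$ were run with the copies of $z_j$ replaced by zeros. Then $w-u_j$ would be independent of $u_j$ given $\theta$, and Hoeffding's inequality would give $\Pr[V_j>s]\le e^{-s^2/(2r^2)}$.

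Group privacy for $d$ records has multiplicative factor $e^{d\epsilon}\le e^{\Lambda/2}$ and additive term at most $\delta e^{d\epsilon}/\epsilon\le(8p)^{-1/2}$. In the actual experiment, therefore,

$$\Pr[V_j>s]\le e^{\Lambda/2-s^2/(2r^2)}+(8p)^{-1/2}.$$

Integrating this bound from $r\sqrt\Lambda$ to $2r\sqrt p$ gives

$$\mathbb EV_j\le r\sqrt\Lambda+\frac r{\sqrt\Lambda}+\frac r{\sqrt2}\le2r\sqrt\Lambda.\tag{4}$$

The quantity $\langle\Pi(w),u_j\rangle+V_j=\langle\Pi(w)-\Pi(w-u_j),u_j\rangle$ is nonnegative, because projections are monotone. It equals $\|u_j\|^2$ when $\|w\|\le r/2$, since $\|u_j\|\le2\sqrt p\le r/2$. By (3) and (4),

$$\frac1m\sum_j\mathbb E\big[\|u_j\|^2\mathbf 1\{\|w\|\le r/2\}\big]\le\frac{2r\sqrt p}m+2r\sqrt\Lambda\le\frac p3.$$

Since $\mathbb E\|u_j\|^2=2p/3$ and $\|u_j\|^2\le4p$, we obtain $\Pr[\|w\|>r/2]\ge1/12$. Finally, $\frac d{\sqrt p}\cdot\frac r2\ge\frac{\sqrt{p\Lambda}}{96\epsilon}$. ∎

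### A.3 Proof of Theorem 2

Lemma 2 gives the query bound, and Lemma 1 gives the exchange property. It remains to count the parties that are not isolated.

Call step $t+1$ a *collision* if its owner queries a point outside $L_t$ that another party has already queried. The collision *involves* the owner and every such other party. Let $\mathsf{Hit}_{i,t}$ be the event that some collision through step $t$ involves $i$. If $P_i\cap P_{-i}\ne\emptyset$ at time $t$, then $\mathsf{Hit}_{i,t}$ holds, since $L$ only grows. Put $b_{i,t}=\Pr[\mathsf{Hit}_{i,t}\mid e_t]$.

Call $i\in W$ *safe* at time $t$ if $\mathsf{Hit}_{i,t}$ fails, $b_{i,t}\le1/4$, and $m_{i,t}\le1/4$. Safety is determined by $(e_t,\omega)$.

**Step 1: a safe party is often isolated.** Fix $(e_t,\omega)$ with $i$ safe, so that $P_i\cap P_{-i}=\emptyset$. Over the choice of the replica,

$$\Pr[P_i'\cap P_{-i}'\ne\emptyset]\le b_{i,t},\qquad\Pr[P_i'\cap P_{-i}\ne\emptyset]\le m_{i,t},\qquad\Pr[P_i\cap P_{-i}'\ne\emptyset]\le\eta.$$

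The last bound uses (2) and $|P_i|\le T$. Thus $i\in I$ with conditional probability at least $1/4$.

Let $\mathsf C_{i,t}$ be the event that step $t+1$ is a collision involving $i$. It is also determined by $(e_t,\omega)$, and so

$$\Pr[i\text{ safe at }t,\ \mathsf C_{i,t}]\le4\Pr[i\in I\text{ at time }t,\ \mathsf C_{i,t}].\tag{5}$$

**Step 2: few safe parties collide.** Let $j$ own step $t+1$, and let $a_t$ be the probability that it makes a query in this step. Write $q(v_j)$ for that query. Events that mention $q(v_j)$ are false when no query is made.

If $i=j$, then $\mathsf C_{i,t}$ says that $q(v_i)\in P_{-i}$. Exchanging the views of $i$ by Lemma 1, and then using (2), gives

$$\Pr[i\in I,\ \mathsf C_{i,t}]=\Pr[i\in I,\ q(v_i')\in P_{-i}]\le a_t\,\eta/T.$$

Over the steps owned by $i$, these bounds sum to at most $\eta$.

If $i\ne j$, then $\mathsf C_{i,t}$ says that $q(v_j)\in P_i$. We again exchange the views of $i$, so no property of the querying party is needed. This gives

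$$\sum_{i\in W\setminus\{j\}}\Pr[i\in I,\ \mathsf C_{i,t}]\le\sum_{i\in W\setminus\{j\}}\Pr[q(v_j)\in P_i']\le a_t\,\frac{2\eta k}Q.$$

Since $\sum_ta_t\le Q$, these bounds sum to at most $2\eta k$.

Let $\mathsf{Bad}_i$ be the event that $\max_tm_{i,t}>1/4$, or that for some $t$ party $i$ is safe at $t$ and $\mathsf C_{i,t}$ holds. By (5) and Lemma 3,

$$\sum_{i\in W}\Pr[\mathsf{Bad}_i]\le8\eta k+4(\eta k+2\eta k)=20\eta k.\tag{6}$$

**Step 3: removing the condition on $b_{i,t}$.** Let $\tau$ be the first time with $b_{i,t}>1/4$, or $R$ if there is none. Suppose the first collision involving $i$ occurs at a step $t+1\le\tau$. Then either $i$ is safe at $t$ or $m_{i,t}>1/4$. Hence $\mathsf{Hit}_{i,\tau}\subseteq\mathsf{Bad}_i$.

The time $\tau$ is a stopping time for $(e_t)$, and $b_{i,\tau}\le1/4$ forces $\tau=R$. Therefore

$$\Pr[\mathsf{Hit}_{i,R}]\le\Pr[b_{i,\tau}>\tfrac14]+\mathbb E\big[b_{i,\tau}\mathbf 1\{b_{i,\tau}\le\tfrac14\}\big]\le4\,\mathbb Eb_{i,\tau}=4\Pr[\mathsf{Hit}_{i,\tau}].$$

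With (6), this gives $\sum_{i\in W}\Pr[\mathsf{Hit}_{i,R}]\le80\eta k$.

**Step 4: the final time.** At time $R$, each of $P_i\cap P_{-i}$ and $P_i'\cap P_{-i}'$ is nonempty with probability at most $\Pr[\mathsf{Hit}_{i,R}]$. Each of $P_i\cap P_{-i}'$ and $P_i'\cap P_{-i}$ is nonempty with probability at most $\eta$, by (2) and the symmetry between $\omega$ and $\omega'$. Thus

$$\mathbb E|W\setminus I|\le160\eta k+2\eta k=\gamma k.\qquad∎$$

### A.4 Proof of Theorem 3

For part 1, let $f_i$ be the value computed from the transcript and the other parties' views in $\omega$. Exchanging the views of $i$ leaves $f_i$ unchanged. By Lemma 1,

$$\Pr[i\in I,\ Y_i'\ne f_i]=\Pr[i\in I,\ Y_i\ne f_i]\le\xi.$$

Hence $\Pr[Y_i'\ne Y_i]\le\Pr[i\notin I]+2\xi$. Summing over $W$ proves the claim.

For part 2, put $S=\sum_iY_i$ and $S'=\sum_iY_i'$. Since $\hat S$ is a function of $e_R$,

$$\mathbb E\|\hat S-S\|^2\ge\mathbb E\big\|S-\mathbb E[S\mid e_R]\big\|^2=\tfrac12\mathbb E\|S-S'\|^2.$$

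Write $S-S'=\sum_i\mathbf 1\{i\in I\}(Y_i-Y_i')+\sum_{j\notin I}(Y_j-Y_j')$. Exchanging the views of an isolated party negates its own term and fixes all the others, including the second sum. By Lemma 1, the terms of the first sum are therefore orthogonal in expectation to one another and to the second sum. Expanding the square proves the claim. ∎

### A.5 Proof of Theorem 4

Apply Theorem 2 with $\gamma=\beta/4$. By Markov's inequality, Algorithm 2 needs more than $B$ queries with probability at most $\beta/4$.

Fix $i\in W$, and define a mechanism on $D_i$ as follows. It samples the other datasets and the oracle, runs the protocol and Algorithm 2, samples a replica, and outputs $Y_i'$. It outputs $0$ instead if Algorithm 2 would exceed $B$ queries or reaches a state of prior probability zero. By Definition 1, this mechanism is $(\epsilon,\delta)$-differentially private.

Under the prior, it agrees with the untruncated experiment except with probability $\beta/4$. Thus $\Pr[\|Y_i-Y_i'\|\ge\rho]\ge3\beta/4$ in the untruncated experiment, and

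$$\sum_{i\in W}\Pr\big[i\in I,\ \|Y_i-Y_i'\|\ge\rho\big]\ge\frac{3\beta k}4-\gamma k=\frac{\beta k}2.$$

Part 2 of Theorem 3 now gives the bound $\beta k\rho^2/4$. ∎

### A.6 Proof of Theorem 5

Let $S$ be the sum of all records, and put $\hat S=\mu n\hat x/G$. For the linear loss,

$$F(\hat x)-\min F=\frac{G^2}{2\mu n^2}\|\hat S-S\|^2.\tag{7}$$

Set $\rho=\sqrt{p\ln(1/\delta)}/(96\epsilon)$, $\beta=1/12$ and $s=\beta^2B/(7776\ln(2N))$. Let $W$ consist of the $k=\nu(s)$ providers with $T_i\le T:=s/Q$.

Suppose $k\ge1$. Draw the datasets of $W$ independently from the distributions of Lemma 4, and fill all other datasets with zeros. Since $1+\ln(k+1)\le3\ln(2N)$, Theorem 4 applies and gives $\mathbb E\|\hat S-S\|^2\ge k\rho^2/48$.

Suppose $k=0$. Draw only $D_1$ from Lemma 4, and fill the others with zeros. The public output $\hat S$ is then a differentially private function of $D_1$, so $\mathbb E\|\hat S-S\|^2\ge\rho^2/12$.

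In both cases $\mathbb E\|\hat S-S\|^2\ge(1+k)\rho^2/96$. Some dataset in the support attains this average, and (7) completes the proof. ∎
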